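\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathrm{F}}

\title{On a Short Proof of Stability for\\ Deep Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Graph Convolutional Networks (GCNs) can fit their training labels and still predict poorly. Cong, Ramezani and Mahdavi explain this with a uniform stability theorem, which they derive from the forward and backward passes of five architectures in turn. We replace that derivation with one forward induction. The theorem cannot be proved as printed: its proof treats the derivatives of ReLU and of the ramp loss as Lipschitz, and we show that the conclusion itself fails after two gradient steps. Under the smoothness that the original proof uses, we obtain the full claimed bound for GCN and ResGCN. For GCNII, APPNP and DGCN we obtain it with corrected prefactors, and we show that the correction is needed. A change of norm in the same argument removes the $L$th power of the maximum degree from the bounds for $L$-layer models. We also give a short proof of the companion convergence theorem, at full strength and with a better rate.
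\end{abstract}

\section{Introduction}

A GCN needs depth to use information from distant nodes, yet its test accuracy often drops as layers are added. Cong, Ramezani and Mahdavi~\cite{cong} argue that the cause is generalization rather than over-smoothing. Their main theorem (Theorem~4 of~\cite{cong}, extended to a decoupled model in their Theorem~5) concerns $T$ steps of gradient descent with step size $\eta$ on $m$ labeled nodes. It asserts that exchanging a training node with a test node changes each prediction by at most
\begin{equation}\label{eq:eps}
\epsilon=\frac{2\eta\rho_fG_f}{m}\sum_{t=1}^{T}(1+\eta L_f)^{t-1},
\end{equation}
where $\rho_f,G_f,L_f$ are explicit and independent of the widths and of the number of nodes. The transductive bound of El-Yaniv and Pechyony~\cite{elyaniv} then converts $\epsilon$ into a generalization gap. The derivation of~\eqref{eq:eps} takes five appendices and 27 lemmas, which compare embeddings, pre-activations, back-propagated signals and weight gradients at two parameter values.

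\medskip\noindent\textbf{Contributions.} This paper is organized around two questions.

\smallskip\noindent\textsf{Q1:} \emph{How much of this computation does the bound require?}\\
In Section~\ref{sec:main} we obtain~\eqref{eq:eps} from a single lemma. Since a Hessian is symmetric, its norm is determined by second derivatives along lines, and these can be bounded in the forward pass. No formula for back-propagation is needed. The three nonlinear architectures are instances of one layer, and the two linear ones need no induction. The whole proof is Appendix~\ref{app:main}.

\smallskip\noindent\textsf{Q2:} \emph{In which form is the bound true?}\\
Our theorem departs from the printed one in two ways. It assumes a smooth activation and loss, and it has larger prefactors for GCNII and, when the weight norms exceed one, for APPNP and DGCN. In Section~\ref{sec:limits} we show that the statement is false without either change. We also prove a substitute that holds for ReLU and the ramp loss.

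\smallskip
Section~\ref{sec:conv} is independent of the rest. It treats the other central result of~\cite{cong}, the linear convergence of gradient descent, which needs no change of hypotheses.

\section{Related works}

\noindent\textbf{Stability of GCNs.}
The recursion that turns gradient bounds into~\eqref{eq:eps} is that of Hardt, Recht and Singer~\cite{hardt}. It is applied to one-layer GCNs in~\cite{verma} and appears as Lemma~1 in~\cite{cong}; we repeat its proof. Yang et al.~\cite{yang} prove stability of deep GCNs with smooth activations and losses by analyzing back-propagation, with constants involving the Frobenius norm of the whole feature matrix. Tang and Liu~\cite{tang} compute Lipschitz and H\"older constants architecture by architecture, using two layers for GCN and GCNII.

\smallskip\noindent\textbf{Forward estimates of smoothness.}
Bounding smoothness layer by layer is a known technique for ordinary networks~\cite{herrera,roulet}, as is the use of directional derivatives~\cite{elkabetz,wong}. Ju et al.~\cite{ju} use Hessians of a unified graph model in a PAC-Bayesian analysis of graph classification, where they also replace the maximum degree by a spectral norm. The maximum row norm, with its factor $\sqrt d$, comes from Liao et al.~\cite{liao}. Our degree weights come from the Perron eigenvector of the propagation matrix, which is central in~\cite{oono}. What we add is a common layer and norm in which one such computation yields the node-level bounds for all five models.

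\smallskip\noindent\textbf{Nonsmooth training.}
It is known that ReLU networks do not have Lipschitz gradients~\cite{herrera,katende}, and that gradient descent on nonsmooth losses need not be $O(1/m)$-stable~\cite{bassily}. Our examples exhibit the second effect in the exact setting of~\cite{cong}.

\section{Preliminaries}

\noindent\textbf{Notations and setup.}
The graph is undirected, with $N$ nodes, a self-loop at each node, and maximum degree $d$. Its adjacency and degree matrices are $A$ and $D$, and $P=D^{-1/2}AD^{-1/2}$. Node $i$ has features $x_i$, the $i$th row of $X$, and a label $y_i\in\{0,1\}$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Euclidean norm of all entries of a matrix or tuple of matrices, and $\odot$ for the entrywise product.

\smallskip\noindent\textbf{GCN architectures.}
Each model produces an embedding matrix $H$ with rows $h_i$. All coefficients $\alpha,\beta,\alpha_\ell,\beta_\ell$ are fixed numbers in $[0,1]$, as in the analysis of~\cite{cong}.
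\begin{itemize}
\item \textbf{GCN, ResGCN and GCNII} have $H^{(0)}=X$ and $H=H^{(L)}$, where
\begin{equation}\label{eq:layer}
\begin{aligned}
H^{(\ell)}&=\sigma(Z^{(\ell)})+rH^{(\ell-1)}, & Z^{(\ell)}&=M^{(\ell)}V^{(\ell)},\\
M^{(\ell)}&=\alpha PH^{(\ell-1)}+(1-\alpha)X,\quad & V^{(\ell)}&=\beta W^{(\ell)}+(1-\beta)I.
\end{aligned}
\end{equation}
GCN is the case $(\alpha,\beta,r)=(1,1,0)$, ResGCN is $(1,1,1)$, and GCNII is $r=0$.
\item \textbf{APPNP} has $H=\big((\alpha P)^L+(1-\alpha)\sum_{\ell=0}^{L-1}(\alpha P)^\ell\big)XW$.
\item \textbf{DGCN} has $H=\sum_{\ell=1}^L\alpha_\ell P^\ell X\big(\beta_\ell W^{(\ell)}+(1-\beta_\ell)I\big)$, with $\sum_\ell\alpha_\ell=1$.
\end{itemize}

\section{A forward view of stability}\label{sec:main}

\noindent\textbf{Problem setup.}
The parameter $\theta$ consists of $n$ blocks: the weight matrices and a classifier $v$. Node $i$ has logit $g_i=v^\top h_i$, prediction $f_i=\tilde\sigma(g_i)$ with $\tilde\sigma$ the sigmoid, and loss $F_i=\varphi_{y_i}(g_i)$. Training on a set $S$ of $m$ nodes is the iteration
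\[
\theta_{t+1}=\theta_t-\frac{\eta}{m}\sum_{i\in S}\nabla F_i(\theta_t).
\]
Let $\tilde\theta_t$ be the run from the same $\theta_0$ after one node of $S$ is exchanged with a test node. The model is \emph{$\epsilon$-uniformly stable} if $\max_i|f_i(\theta_T)-f_i(\tilde\theta_T)|\le\epsilon$ for every $S$ and every exchange.

\begin{assumption}\label{as:norm}
We have $\|x_i\|_2\le B_x$ for all $i$, and all iterates lie in the convex set
$\Theta=\{\theta:\|v\|_2\le1,\ \|W\|_2\le B_w\text{ for each weight matrix }W\}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The activation satisfies $\sigma(0)=0$, and $\sigma,\sigma'$ are $1$-Lipschitz. For both labels $y$, the functions $\varphi_y,\varphi_y'$ are $\kappa$-Lipschitz.
\end{assumption}

Assumption~\ref{as:norm} is the one stated in~\cite{cong}. Assumption~\ref{as:smooth} is used in its proof. Appendix~F there bounds $\sigma'(Z)-\sigma'(\tilde Z)$ by $Z-\tilde Z$, and takes the loss and its derivative to be $2/\gamma$-Lipschitz in $f_i$, where $\gamma$ is the margin. As $|\tilde\sigma'|,|\tilde\sigma''|\le1/4$, that condition implies ours with $\kappa=2/\gamma$. Assumption~\ref{as:smooth} holds, for example, for $\tanh$ or ELU with the cross-entropy loss.

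\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:norm} and~\ref{as:smooth} hold. Let $(p,b)$ be either $(\sqrt d,B_x)$ or $(1,\sqrt dB_x)$, and take $n,J,K$ from Table~\ref{tab}. Then each of the five models is $\epsilon$-uniformly stable, with $\epsilon$ given by~\eqref{eq:eps} and
\[
\rho_f=K,\qquad G_f=\kappa nK,\qquad L_f=\kappa nK\big((J+1)K+1\big).
\]
The table uses the constants
\begin{equation}\label{eq:a}
B_w^\beta=\beta B_w+1-\beta,\qquad
a=b\max\big\{\beta\big((1-\alpha)L+\alpha p\big),\ (1-\alpha)LB_w^\beta+1\big\}.
\end{equation}
\end{theorem}

\begin{table}[h]
\centering
\caption{The constants of Theorem~\ref{thm:main}.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
 & $n$ & $J$ & $K$\\
\midrule
GCN & $L+1$ & $L$ & $\max\{1,pB_w\}^L\,p(1+b)$\\
ResGCN & $L+1$ & $L$ & $(1+pB_w)^L\,p(1+b)$\\
GCNII & $L+1$ & $L$ & $\max\{1,\alpha pB_w^\beta\}^L\,(p+a)$\\
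APPNP & $2$ & $0$ & $\big((\alpha p)^L+(1-\alpha)\sum_{\ell=0}^{L-1}(\alpha p)^\ell\big)\,b\max\{1,B_w\}$\\
DGCN & $L+1$ & $0$ & $p^L\,b\max\{1,B_w\}$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:main}. To compare with~\cite{cong}, take $(p,b)=(\sqrt d,B_x)$ and $\kappa=2/\gamma$, and let $C_1,C_2$ be the constants in Table~1 of that paper.
\begin{itemize}
\item For \textbf{GCN} and \textbf{ResGCN}, $K=C_1^LC_2$. Our $\rho_f$ and $G_f$ equal those of the formal statements in~\cite{cong}. Our $L_f$ is smaller than the value $\frac2\gamma(L+1)K((L+2)K+2)$ given there.
\item For \textbf{GCNII}, again $K=C_1^LC_2$. The additional factors $\beta$ and $\alpha\beta$ in the printed bounds are absent.
\item For \textbf{APPNP} and \textbf{DGCN}, $K=C_1\max\{1,B_w\}$. This gives the printed orders when $B_w\le1$. Otherwise each of $\rho_f,G_f,L_f$ gains a factor $B_w$.
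\end{itemize}
The choice $(p,b)=(1,\sqrt dB_x)$ gives more: the degree is no longer raised to the power $L$. For APPNP the bound is then independent of the depth, and for GCN with $B_w\le1$ the three constants grow at most quadratically in $L$.

\section{On the limits of the stability bound}\label{sec:limits}

The printed theorem uses ReLU and the ramp $\Phi_\gamma(x)=\min\{1,\max\{0,1-x/\gamma\}\}$, applied to the margin $(2y_i-1)(2f_i-1)$. (In~\cite{cong} the margin carries a minus sign. This amounts to swapping the labels and affects nothing below.)

\begin{proposition}\label{prop:false}
The following hold already for $L=d=B_x=1$ and width one, with the two runs in $\Theta$.
\begin{enumerate}
\item[(a)] For each of the five models with ReLU and the ramp loss, there are fixed $\gamma,\eta,\theta_0$, with $B_w=1$ and $T=2$, such that for arbitrarily large $m$ one exchange changes a prediction by at least a fixed positive amount.
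\item[(b)] The same is true for GCN with ReLU and a smooth loss.
\item[(c)] Suppose~\eqref{eq:eps} is valid for all $m,T$ under Assumptions~\ref{as:norm} and~\ref{as:smooth} with $\kappa=1$. Then $\rho_fG_f\ge B_w^2/32$ and $L_f\ge B_w^2/8$ for APPNP and for DGCN with $\beta_1=1$. For GCNII with $B_w=2$ we have $\rho_fG_f\ge1/8$ and $L_f\ge1/2$, whatever $\alpha$ and $\beta$ are.
\end{enumerate}
\end{proposition}

Since~\eqref{eq:eps} tends to zero as $m\to\infty$, part (a) refutes the printed statement. That example never reaches the kink of ReLU, so (a) and (b) show that neither smoothness condition can be dropped. Part (c) rules out the printed prefactors even in the smooth case. They make $\rho_fG_f$ and $L_f$ of order at most $B_w$ for APPNP and DGCN, and of orders $\beta^2$ and $\alpha\beta$ for GCNII. These examples concern stability; they do not exclude generalization bounds for ReLU by other methods.

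In the nonsmooth setting, our proof still gives a bound with an explicit extra term. Assume that at a kink the gradient is computed from one of the two adjacent linear pieces. The \emph{pattern} of node $i$ is the list of pieces used by its ramp and by the ReLUs on which $g_i$ depends.

\begin{corollary}\label{cor:relu}
Use ReLU and the ramp loss under Assumption~\ref{as:norm}, and put $\kappa=2/\gamma$. Let $k_t$ count the common training nodes whose patterns at $\theta_t$ and $\tilde\theta_t$ differ. With the constants of Theorem~\ref{thm:main},
\[
\max_i|f_i(\theta_T)-f_i(\tilde\theta_T)|\le\frac{2\eta\rho_fG_f}{m}\sum_{t=0}^{T-1}(1+k_t)(1+\eta L_f)^{T-1-t}.
\]
\end{corollary}

This is~\eqref{eq:eps} whenever the two runs have the same patterns. Both results are proved in Appendix~\ref{app:limits}.

\section{Convergence of gradient descent}\label{sec:conv}

Now take the GCN with ReLU, an output matrix $W^{(L+1)}$, residual $E=HW^{(L+1)}-Y$ and loss $\mathcal L=\frac12\|E\|_\F^2$, trained by $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. Assumptions~\ref{as:norm} and~\ref{as:smooth} are not used. Fix radii $R_1,\dots,R_{L+1}>0$ and put
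\[
\lambda_\ell=\|W_0^{(\ell)}\|_2+R_\ell,\qquad
\Gamma_\ell=\|X\|_\F\prod_{k\le L+1,\;k\ne\ell}\lambda_k,\qquad
B=\sum_{\ell=1}^L\Gamma_\ell^2,\qquad e_t=\|E_t\|_\F.
\]

\begin{theorem}\label{thm:conv}
Let the last hidden layer have width at least $N$, and let $\mu>0$ be the smallest singular value of $H$ at initialization. Suppose
\begin{equation}\label{eq:init}
\mu^2\ge16e_0\max_{\ell\le L+1}\frac{\Gamma_\ell}{R_\ell},\qquad
\mu^3\ge\frac{32e_0B}{\lambda_{L+1}},\qquad \mu^2\ge16B.
\end{equation}
If $0<\eta\le\Gamma_{L+1}^{-2}$, then $\mathcal L(\theta_T)\le\exp(-3\eta\mu^2T/8)\,\mathcal L(\theta_0)$ for all $T$.
\end{theorem}

This contains Theorem~2 of~\cite{cong} in its formal version (Appendix~D there). That version has a parameter $s\ge\|P\|_2=1$, and its hypotheses are weakest at $s=1$. They then consist of~\eqref{eq:init} and $\eta\le\min\{8/\mu^2,\,B/(B+\Gamma_{L+1}^2)^2\}$, which implies our step size condition. Its exponent has $1/8$ in place of $3/8$.

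The proof, in Appendix~\ref{app:conv}, keeps the induction of Nguyen~\cite{nguyen}, on which~\cite{cong} is based. It replaces the three estimates for the expanded squared loss by one identity for the residual, of the kind used by Du et al.~\cite{du}.

\section{Conclusion}

The stability bounds for five GCN architectures follow from two derivatives along a line and one induction over the layers. Smoothness cannot be omitted from these bounds, whereas the $L$th power of the maximum degree can.

\appendix
\section*{Supplementary Material}

\noindent\textbf{Organization.} Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:limits} contains the counterexamples and the nonsmooth bound, and Appendix~\ref{app:conv} proves Theorem~\ref{thm:conv}. None of the proofs relies on a result from the references.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A norm on embeddings}

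For a matrix $H$ with rows $h_i$, put $\|H\|=\max_i\omega_i\|h_i\|_2$. Take $\omega_i=1$ if $(p,b)=(\sqrt d,B_x)$, and $\omega_i=\sqrt{d/\deg(i)}$ for the other choice. The sum $\sum_jP_{ij}\omega_i/\omega_j$ is at most $\sqrt{\deg(i)}$ in the first case and equals $1$ in the second. Since also $1\le\omega_i\le\sqrt d$, in both cases
\[
\|X\|\le b,\quad \|PH\|\le p\|H\|,\quad \|HW\|\le\|H\|\|W\|_2,\quad
\|H\odot H\|\le\|H\|^2,\quad \|h_i\|_2\le\|H\|.
\]
Decreasing the absolute values of entries does not increase the norm. We use nothing else about the graph.

\subsection{The derivative bounds}

\begin{lemma}\label{lem}
In the setting of Theorem~\ref{thm:main}, for each node $i$, the logit $g_i$ is $\sqrt nK$-Lipschitz on $\Theta$ with respect to $\|\cdot\|_\F$. Moreover, on $\Theta$ the gradient $\nabla F_i$ has norm at most $\kappa\sqrt nK$ and is $L_f$-Lipschitz.
\end{lemma}

\begin{proof}
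We may assume that $\sigma$ and $\varphi_y$ are $C^2$. Indeed, mollifying them and subtracting the new value of $\sigma(0)$ preserves Assumption~\ref{as:smooth}. The functions and their first derivatives converge uniformly, so the conclusions pass to the limit.

Fix $\theta\in\Theta$. Let dots denote derivatives at $\theta$ along a line on which $W^{(\ell)}$ has velocity $U^{(\ell)}$ and $v$ has velocity $u$. Put $\delta_\ell=\|U^{(\ell)}\|_\F$ and $\delta=\sum_\ell\delta_\ell$, and suppose $\delta+\|u\|_2\le1$. We claim that
\begin{equation}\label{eq:claim}
\|H\|\le K,\qquad\|\dot H\|\le\delta K,\qquad\|\ddot H\|\le JK^2.
\end{equation}
For APPNP and DGCN, $H$ is affine in the weights. Thus $\ddot H=0$, and the other two bounds follow from $\|P^\ell X\|\le p^\ell b$.

For the layer~\eqref{eq:layer}, put $c=\max\{1,r+\alpha pB_w^\beta\}$. With $a$ as in~\eqref{eq:a}, the first three rows of Table~\ref{tab} all read $K=c^L(p+a)$.

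\smallskip\noindent\emph{Values.} Since $|\sigma(z)|\le|z|$, we have $\|H^{(\ell)}\|\le c\|H^{(\ell-1)}\|+(1-\alpha)B_w^\beta b$. By induction, and then by $\alpha pB_w^\beta\le c$,
\[
\|H^{(\ell)}\|\le bc^{\ell-1}\big(c+(1-\alpha)\ell B_w^\beta\big)\le ac^\ell,\qquad
\beta\|M^{(\ell)}\|\le\beta bc^{\ell-1}\big(\alpha p+(1-\alpha)\ell\big)\le ac^\ell.
\]

\noindent\emph{First derivatives.} Dropping the index $\ell$ from $Z,M,V,U$, we have
\[
\dot Z=\alpha P\dot H^{(\ell-1)}V+\beta MU,\qquad
\dot H^{(\ell)}=\sigma'(Z)\odot\dot Z+r\dot H^{(\ell-1)}.
\]
Both matrices have norm at most $c\|\dot H^{(\ell-1)}\|+ac^\ell\delta_\ell$. As $\dot H^{(0)}=0$, induction bounds both norms by $ac^\ell(\delta_1+\dots+\delta_\ell)$.

\smallskip\noindent\emph{Second derivatives.} Differentiating once more,
\[
\ddot H^{(\ell)}=\sigma'(Z)\odot\big(\alpha P\ddot H^{(\ell-1)}V+2\alpha\beta P\dot H^{(\ell-1)}U\big)
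+\sigma''(Z)\odot\dot Z\odot\dot Z+r\ddot H^{(\ell-1)}.
\]
Therefore
\[
\|\ddot H^{(\ell)}\|\le c\|\ddot H^{(\ell-1)}\|+2pac^\ell+a^2c^{2\ell}
\le c\|\ddot H^{(\ell-1)}\|+(p+a)^2c^{2\ell}.
\]
As $\ddot H^{(0)}=0$, this gives $\|\ddot H^{(\ell)}\|\le\ell(p+a)^2c^{2\ell}$, and~\eqref{eq:claim} is proved.

\smallskip\noindent\emph{The loss.} For all five models,~\eqref{eq:claim} and $\|u\|_2\le1-\delta$ give
\[
|\dot g_i|=|u^\top h_i+v^\top\dot h_i|\le K,\qquad
|\ddot g_i|=|2u^\top\dot h_i+v^\top\ddot h_i|\le K+JK^2.
\]
Hence $|\dot F_i|\le\kappa K$ and $|\ddot F_i|\le\kappa(\dot g_i^2+|\ddot g_i|)\le L_f/n$.

By Cauchy--Schwarz, every velocity of Euclidean length $1/\sqrt n$ satisfies $\delta+\|u\|_2\le1$. So $\|\nabla g_i\|_\F\le\sqrt nK$ and $\|\nabla F_i\|_\F\le\kappa\sqrt nK$, and all eigenvalues of the symmetric matrix $\nabla^2F_i$ lie in $[-L_f,L_f]$. The Lipschitz bounds follow because $\Theta$ is convex.
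\end{proof}

\subsection{Main result}

Let $\Delta_t=\|\theta_t-\tilde\theta_t\|_\F$, so that $\Delta_0=0$, and subtract the two updates. By Lemma~\ref{lem}, each common training node contributes at most $\eta L_f\Delta_t/m$, and the exchanged pair contributes at most $2\eta\kappa\sqrt nK/m$. Thus
\begin{equation}\label{eq:rec}
\Delta_{t+1}\le(1+\eta L_f)\Delta_t+\frac{2\eta\kappa\sqrt nK}{m}.
\end{equation}
The sigmoid is $1$-Lipschitz, so
\[
|f_i(\theta_T)-f_i(\tilde\theta_T)|\le\sqrt nK\Delta_T
\le\frac{2\eta\kappa nK^2}{m}\sum_{t=1}^T(1+\eta L_f)^{t-1}.
\]
Since $\rho_fG_f=\kappa nK^2$, this is~\eqref{eq:eps}.\qed

\section{Proofs for Section~\ref{sec:limits}}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:false}}

Let the graph consist of self-loops, so $P=I$, and let the parameters be two scalars $(v,w)$. All training nodes of both runs have feature $1$, and hence a common logit $g$. A run depends only on the fraction $q$ of training labels equal to $1$, and exchanging nodes of opposite labels changes $q$ by $1/m$.

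\smallskip\noindent(a) Take $\beta=\beta_1=1$. While $v,w>0$, all five models have $g=v(w+r)>0$, where $r=1$ for ResGCN and $r=0$ otherwise. Nodes with label $0$ have constant loss, and nodes with label $1$ have loss $\max\{0,1-\tanh(g/2)/\gamma\}$. With $\eta=\gamma/5$, a gradient step does nothing if $\tanh(g/2)>\gamma$. If $\tanh(g/2)<\gamma$, it is
\begin{equation}\label{eq:step}
(v,w)\longmapsto(v,w)+\frac{q}{10\cosh^2(g/2)}\,(w+r,\,v).
\end{equation}
Start at $(\frac12,\frac12)$. Let $g^*<g^{**}$ be the logits after one and two applications of~\eqref{eq:step} with $q=\frac12$, and set $\gamma=\tanh(g^*/2)$.

For odd $m\ge3$, compare $q_\pm=\frac12\pm\frac1{2m}$. The logit after one step is strictly increasing in $q$. So the run with $q_+$ passes $g^*$ and stops, while the run with $q_-$ falls short of $g^*$ and takes a second step. As $m\to\infty$, the final logits tend to $g^*$ and $g^{**}$ respectively. Each step adds at most $\frac15$ to each weight, so the weights stay in $[\frac12,\frac9{10}]$. No gradient is evaluated at a kink.

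\smallskip\noindent(b) Use the loss $|f-y|$, which is $\tilde\sigma(g)$ or $1-\tilde\sigma(g)$ and so is smooth. The mean loss is $q+(1-2q)\tilde\sigma(v\max\{w,0\})$. Start at $(1,\frac12)$ with $\eta=1/\tilde\sigma'(\frac12)<5$. For large $m\equiv2\pmod4$, compare $q_\pm=\frac14\pm\frac1{2m}$. One step gives $(v,w)=(\frac34\pm\frac1{2m},\pm\frac1m)$.

The run with $q_-$ now has zero gradient and stops. After the second step, the run with $q_+$ tends to $(\frac34,-\frac{3\eta}{32})$ as $m\to\infty$. All weights stay in $[-1,1]$. At a test node with feature $-1$, the two logits tend to $0$ and $9\eta/128$.

\smallskip\noindent(c) Take $\sigma(z)=z$ and $\varphi_y(g)=\frac12(\cos g-(2y-1)\sin g)$, which satisfy Assumption~\ref{as:smooth} with $\kappa=1$. Start at $(0,B_w/2)$ and let $h$ be the initial embedding. It equals $B_w/2$ for APPNP and DGCN, and $1$ for GCNII with $B_w=2$.

For even $m$, the run with $q=\frac12$ never moves. The run with $q=\frac12+\frac1m$ has mean loss $\frac12\cos g-\frac1m\sin g$. Fix $T$ and let $m\to\infty$. By induction, $v_t=O(m^{-1})$ and $w_t=w_0+O(m^{-2})$, so the run stays in $\Theta$, and
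\[
v_{t+1}=\Big(1+\frac{\eta h^2}2\Big)v_t+\frac{\eta h}m+O(m^{-2}).
\]
As $\tilde\sigma'(0)=\frac14$, the two predictions differ by
\[
\frac{\eta h^2}{4m}\sum_{t=1}^T\Big(1+\frac{\eta h^2}2\Big)^{t-1}+O(m^{-2}).
\]
Compare this with~\eqref{eq:eps} after multiplying by $m$ and taking the limit. The case $T=1$ gives $\rho_fG_f\ge h^2/8$, and letting $T\to\infty$ gives $L_f\ge h^2/2$.\qed

\subsection{Proof of Corollary~\ref{cor:relu}}

Given the pattern of node $i$ at $\theta$, replace its ramp and each of its ReLUs by the piece in use, extended to the whole line. This leaves $\nabla F_i$ unchanged at every point with that pattern. The new activations are $0$ or $z$, and the new loss is constant or $1\pm\tanh(g/2)/\gamma$, so Assumption~\ref{as:smooth} holds. The proof of Lemma~\ref{lem} never uses that different entries have the same activation. Hence $\|\nabla F_i\|_\F\le\kappa\sqrt nK$ throughout $\Theta$, and the $L_f$-Lipschitz bound holds between any two points of $\Theta$ with the same pattern.

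Treating the $k_t$ exceptional nodes like the exchanged pair multiplies the last term of~\eqref{eq:rec} by $1+k_t$. Finally, $g_i$ is still $\sqrt nK$-Lipschitz, because that bound does not involve $\sigma''$ and ReLU is a uniform limit of smooth functions with $\sigma(0)=0$ and $|\sigma'|\le1$. Unrolling the recursion proves the claim.\qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

The matrix $P$ is symmetric and similar to the stochastic matrix $D^{-1}A$, so $\|P\|_2=1$. On the set $\Lambda=\{\theta:\|W^{(\ell)}\|_2\le\lambda_\ell\text{ for all }\ell\}$ we have
\[
\|H\|_\F\le\Gamma_{L+1},\qquad
\|H-\tilde H\|_\F\le\sum_{\ell=1}^L\frac{\Gamma_\ell}{\lambda_{L+1}}\|W^{(\ell)}-\tilde W^{(\ell)}\|_\F,\qquad
\|\nabla_{W^{(\ell)}}\mathcal L\|_\F\le\Gamma_\ell\|E\|_\F.
\]
The first two bounds hold because layer $k$ fixes $0$ and is $\lambda_k$-Lipschitz; for the second, change one matrix at a time. For the third, freeze the ReLUs on their current pieces. The output becomes a linear function of $W^{(\ell)}$ of norm at most $\Gamma_\ell$, and the gradient is its adjoint applied to $E$.

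Let $\xi=1-3\eta\mu^2/16$, which lies in $(0,1)$ because $\mu\le\Gamma_{L+1}$. We show by induction that $\theta_t\in\Lambda$ and $e_t\le\xi^te_0$. This is clear for $t=0$; suppose it holds up to time $t$. The total distance traveled by $W^{(\ell)}$ up to time $t+1$ is then at most
\[
\frac{\eta\Gamma_\ell e_0}{1-\xi}\le\frac{16\Gamma_\ell e_0}{\mu^2}\le R_\ell.
\]
Thus $\theta_{t+1}\in\Lambda$, and $\|H_t-H_0\|_\F\le16Be_0/(\mu^2\lambda_{L+1})\le\mu/2$ by~\eqref{eq:init}. The $N$ singular values of $H_t$ therefore lie in $[\mu/2,\Gamma_{L+1}]$, and the eigenvalues of $\eta H_tH_t^\top$ lie in $[\eta\mu^2/4,1]$.

Since $W^{(L+1)}_{t+1}=W^{(L+1)}_t-\eta H_t^\top E_t$, we have the identity
\[
E_{t+1}=(I-\eta H_tH_t^\top)E_t+(H_{t+1}-H_t)W^{(L+1)}_{t+1}.
\]
Taking norms gives $e_{t+1}\le(1-\eta\mu^2/4+\eta B)e_t\le\xi e_t$, which completes the induction. Hence $\mathcal L(\theta_T)\le\xi^{2T}\mathcal L(\theta_0)\le\exp(-3\eta\mu^2T/8)\,\mathcal L(\theta_0)$.\qed

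\end{document}
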